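# Affine Policies Decide Whether Active Interval Observers Exist for Hidden Mode Linear Systems under Lipschitz Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an unknown nonlinear attack policy can defeat a defender who can withstand all affine ones. We study systems with finitely many reachable linear modes, a constant hidden mode and bounded noise. The sensors are corrupted by an unknown Lipschitz function of the state, whose Jacobian lies in a known compact convex set. If the defender chooses the input without constraints, the answer is no for three tasks: i) keeping the interval estimates bounded, ii) driving these estimates and the state to the noise level almost surely, using randomized inputs, and iii) eliminating all false modes. Each task is feasible against all such policies if and only if it is feasible against the affine ones, and each has an exact algebraic test. A planar example shows what nonlinearity does change. There, the transient gain must grow at least exponentially in the square root of the Lipschitz constant, and no deterministic design converges, even with a known policy and no noise.

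## I. Introduction

False data injected into a cyber-physical system is usually modeled as an arbitrary signal. Khajenejad, Jin and Yong [1] proposed a more structured model, in which the attack is generated by an unknown Lipschitz *policy* $d=\mu(x)$. Their interval observer learns affine abstractions of the policy while it estimates the state and eliminates false modes. This model raises a basic question: how much does the attacker gain from the policy being nonlinear? Affine policies form a finite-dimensional family, and they defeat the defender only for simple algebraic reasons. A Lipschitz policy can behave differently in every region, and an unstable plant keeps carrying the state into regions where nothing has been learned.

*Literature review.* For arbitrary attack signals, exact conditions for secure estimation are stated in terms of the sensors that remain intact [2], [3]. For unknown Lipschitz policies or dynamics, the observers in [1], [4] take the input as given and provide sufficient conditions for bounded interval widths. Inputs that separate linear or affine models under bounded uncertainty are designed in active fault diagnosis [5], [6].

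On the other hand, adaptive control can stabilize very large families of unknown *linear* plants [7], [8], [9]. Such results usually do not pass from linear maps to nonlinear maps with the same slopes. For a fixed feedback loop this passage is the Kalman conjecture, which fails in discrete time already in dimension two [10]. For an unknown nonlinearity in a scalar state equation, Xie and Guo [11] proved that no feedback can cope with an asymptotic Lipschitz constant of $3/2+\sqrt2$ or more. For an unknown nonlinear *sensor*, the closest work we know is [12], whose main theorem assumes a stable plant, Gaussian noise, and a state that can be decoded from a single measurement. The recent conditions in [13] cover unstable plants, but concern a given observation channel.

*Contributions.* For reachable linear modes, sensor attacks and a freely chosen input, we show that the passage from affine to Lipschitz policies is valid. We obtain necessary and sufficient conditions for stability (Theorem 1), almost sure convergence (Theorem 2) and mode-detectability (Theorem 3). The plant may be arbitrarily unstable, the noise may be adversarial, and all sensors may be attacked. The corrupted sensor map need not be injective.

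The improvement over observers that must work for every input can be unbounded. In our example, all such observers fail once the Lipschitz constant reaches $1$, whereas our design tolerates every finite constant. The same example shows that large transients and randomization are unavoidable in general (Theorem 4).

We borrow three ideas. Lipschitz maps are nearly affine on some ball of controlled size [14], [15]. Large inputs can dominate adversarial noise in a finite experiment [9]. Successive rescaling is used in quantized control [16].

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the (induced) $\infty$-norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The interval $\mathcal B(c,s)\triangleq\{\xi:\|\xi-c\|\le s\}$ is called a cube. A pair $(A,C)$ is detectable if $Ce\ne0$ for every complex eigenvector $e$ of $A$ whose eigenvalue has modulus at least $1$. Constants in $O(\cdot)$ depend only on the fixed problem data. They never depend on the policy or on the bounds for the initial state and the noise.

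For a Lipschitz map $h$, let $J_{\mathcal B}(h)$ be the average of its Jacobian $Dh$ over $\mathcal B=\mathcal B(c,s)$. If $\mathcal B_i^{\pm}$ are the two faces normal to axis $i$, then the $i$-th column of $J_{\mathcal B}(h)$ is

$$\frac1{2s}\Big(\operatorname{avg}_{\mathcal B_i^+}h-\operatorname{avg}_{\mathcal B_i^-}h\Big).\tag{1}$$

Hence $J_{\mathcal B}(h)$ is continuous under uniform convergence of $h$. Also, $J_{\mathcal B(c,s)}(h)\to Dh(c)$ as $s\to0$ whenever $h$ is differentiable at $c$.

**Definition 1 (Abstraction).** A tuple $(c,s,b,\hat M)$ is an *$\epsilon$-abstraction* of $h$ if $\|\hat M-J_{\mathcal B(c,s)}(h)\|\le\epsilon$ and

$$\|h(\xi)-b-\hat M(\xi-c)\|\le\epsilon s\qquad\forall \xi\in\mathcal B(c,s).$$

This is a local parallel affine abstraction in the sense of [1], with an error that is small relative to its domain. The existence of such domains is known [14], [15]. We need to find one from noisy point queries, and we do so by a standard energy-increment argument.

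**Proposition 1 (Finding an Abstraction).** *Fix $r,n_y,\Lambda\ge1$ and $\epsilon\in(0,1)$. There exist $N=O(\epsilon^{-r(r+3)})$, numbers $\alpha,\sigma>0$ and a deterministic procedure with the following property. Let $R>0$, and let $h:\mathbb R^r\to\mathbb R^{n_y}$ be Lipschitz with $\|Dh\|_F\le\Lambda$ a.e. The procedure queries $h$ at no more than $N$ points of $\mathcal B(0,R)$. If each answer has error at most $\alpha R$, it returns an $\epsilon$-abstraction with $\mathcal B(c,s)\subseteq\mathcal B(0,R)$ and $s\ge\sigma R$.*

*Proof.* For an integer $\nu\ge2$, set $\tau=\nu^{-r-2}$, $N_0=\lceil\Lambda^2/\tau\rceil$ and $\sigma=\nu^{-N_0-1}$. The *children* of a cube are the $\nu^r$ congruent cubes that partition it.

For a cube of radius at least $\sigma R$, split each face into $\nu_1^{r-1}$ congruent cells and query their centers. Then (1) gives an estimate $\hat J_{\mathcal B}$ with error $O(1/\nu_1+\alpha/\sigma)$. Choose $\nu_1=O(1/\tau)$ and $\alpha\le\sigma\tau$ so that the Frobenius error is at most $\tau/(2\Lambda+1)$. Then $\|\hat J_{\mathcal B}\|_F^2$ is within $\tau$ of $\|J_{\mathcal B}\|_F^2$.

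Start at $\mathcal B(0,R)$. If a child $\mathcal B'$ of the current cube $\mathcal B$ satisfies $\|\hat J_{\mathcal B'}\|_F^2\ge\|\hat J_{\mathcal B}\|_F^2+3\tau$, move to it. Otherwise stop. Each move raises $\|J_{\mathcal B}\|_F^2$ by at least $\tau$. So there are at most $N_0$ moves, and every cube examined has radius at least $\sigma R$.

Let $\mathcal B=\mathcal B(c,s)$ be the final cube. Since $J_{\mathcal B}$ is the average of the $J_{\mathcal B'}$,

$$\sum_{\mathcal B'}\|J_{\mathcal B'}-J_{\mathcal B}\|_F^2=\sum_{\mathcal B'}\big(\|J_{\mathcal B'}\|_F^2-\|J_{\mathcal B}\|_F^2\big)\le5\tau\nu^r=5/\nu^2 .$$

Put $\varphi(\xi)=h(\xi)-J_{\mathcal B}\xi$, and consider a row of $\nu$ children along one axis. By (1), the averages of $\varphi$ over consecutive faces normal to this axis differ by at most $2\sqrt5s/\nu^2$. All these averages are therefore within $2\sqrt5s/\nu$ of each other.

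Since $\varphi$ is $O(1)$-Lipschitz, its values in a child are within $O(s/\nu)$ of that child's face averages. Thus $\varphi$ varies by $O(s/\nu)$ on every row. Changing one coordinate at a time, it varies by $O(s/\nu)$ on $\mathcal B$.

Return $\hat M=\hat J_{\mathcal B}$ and the answer $b$ to a query at $c$, whose error is at most $\tau s$. This is an $O(1/\nu)$-abstraction, so $\nu=O(1/\epsilon)$ suffices. The number of queries is $O(N_0\nu^r\nu_1^{r-1})=O(\nu^{r(r+3)})$. ∎

The essential point is that $N$ does not depend on $R$.

## III. Problem Statement

***System Assumptions.*** Consider the hidden mode system

$$\begin{aligned}x_{k+1}&=A_qx_k+B_qu_k+w_k,\\ y_k&=C_qx_k+H_qd_k+v_k,\qquad d_k=\mu(x_k),\end{aligned}\tag{2}$$

where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^{n_y}$, and $q$ belongs to a finite set $\mathcal Q$. The initial state and the noise satisfy $\|x_0\|\le\delta$ and $\|w_k\|,\|v_k\|\le\eta$, with known $\delta>0$ and $\eta\ge0$.

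**Assumption 1.** The matrices in (2) are known, and each $(A_q,B_q)$ is reachable. The defender chooses $u_k$ without constraints.

**Assumption 2.** In mode $q$, the policy $\mu$ is an unknown Lipschitz map with $D\mu\in\mathcal K_q$ a.e., where $\mathcal K_q$ is a known nonempty compact convex set. No bound on $\mu(0)$ is given.

**Assumption 3.** The true mode $q^*$ is constant.

Assumption 2 covers both the componentwise Lipschitz bounds and the interval Jacobian bounds of [1]. The *affine* policies are $\mu(x)=Kx+d^0$ with $K\in\mathcal K_q$.

A *scenario* consists of $(q^*,\mu,x_0)$, fixed in advance, and admissible noise. The noise may depend on the entire past, including any random numbers that the defender has already drawn.

**Definition 2 (Correct Design).** A *design* computes the input $u_k$, a mode set $\hat{\mathcal Q}_k$ and framers $\underline x_k,\overline x_k$ from $\delta,\eta,y_0,\dots,y_k$ and, if it is *randomized*, from its random draws. It is *correct* if $q^*\in\hat{\mathcal Q}_k$ and $\underline x_k\le x_k\le\overline x_k$ for all $k$, all scenarios and all outcomes of the draws.

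**Definition 3 (Stability and Convergence).** A correct design is *stable* if its widths $\|\overline x_k-\underline x_k\|$ are uniformly bounded. It is *convergent with gain $\gamma$* if, in every scenario, almost surely

$$\limsup_{k\to\infty}\max(\|\underline x_k\|,\|\overline x_k\|)\le\gamma\eta .$$

**Definition 4 (Masking).** Modes $q,q'$ *mask each other* if there exist $K\in\mathcal K_q$ and $K'\in\mathcal K_{q'}$ with

$$(C_q+H_qK)A_q^iB_q=(C_{q'}+H_{q'}K')A_{q'}^iB_{q'},\qquad 0\le i<2n.\tag{3}$$

By the Cayley–Hamilton theorem, (3) then holds for all $i\ge0$. Every mode masks itself. Our results involve three conditions.

- **(C1)** $(A_q,C_q+H_qK)$ is detectable for all $q\in\mathcal Q$ and $K\in\mathcal K_q$.
- **(C2)** If $q,q'$ mask each other (possibly $q=q'$), $A_qe=e$ and $C_qe\in\operatorname{range}[H_q\ H_{q'}]$, then $e=0$.
- **(C3)** No two distinct modes mask each other.

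**Problem 1.** Under Assumptions 1–3, determine exactly when there is a correct design that i) is stable, ii) is convergent, or iii) eliminates all false modes.

## IV. Proposed Observer Design

### A. Multiple-Model Approach: An Overview

The design does not learn the policy everywhere. It finds one region where the corrupted sensor is nearly affine, and brings the state back to that region at regular times.

We first put the modes in common coordinates. For a nonempty $S\subseteq\mathcal Q$, drive all modes in $S$ with the same input, and restrict this parallel connection to its reachable subspace. This gives a reachable pair $(A,B)$ on some $\mathbb R^r$ and matrices $P_q$ with

$$P_qA=A_qP_q,\qquad P_qB=B_q,\qquad \textstyle\bigcap_{q\in S}\ker P_q=\{0\}.$$

Each $P_q$ is onto by Assumption 1. After scaling the coordinates, each has a right inverse of norm at most $1$. Define

$$\mathcal H_q\triangleq\{\xi\mapsto C_qP_q\xi+H_q\mu(P_q\xi)\},\qquad \mathcal M_q\triangleq\{(C_q+H_qK)P_q:K\in\mathcal K_q\},$$

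where $\mu$ ranges over the policies of mode $q$. Let $\mathcal M=\bigcup_{q\in S}\mathcal M_q$, and let $\Lambda\ge1$ bound the Frobenius norm on $\mathcal M$.

Since $P_q$ is onto, every $h\in\mathcal H_q$ has $Dh\in\mathcal M_q$ a.e. By convexity, $J_{\mathcal B}(h)\in\mathcal M_q$ for every cube. Since $(A,B)$ is reachable,

$$q,q'\text{ mask each other}\iff\mathcal M_q\cap\mathcal M_{q'}\ne\emptyset.\tag{4}$$

A *lifted run from level $\Delta$* is a solution of

$$\xi_{k+1}=A\xi_k+Bu_k+\omega_k,\qquad y_k=h(\xi_k)+v_k,$$

with $h\in\bigcup_{q\in S}\mathcal H_q$, $\|\omega_k\|,\|v_k\|\le\eta$, and an initial state of norm at most $\Delta$. Applying the right inverse to the initial state and the noise shows the following. Every solution of (2) with $q\in S$ that starts in $\mathcal B(0,\Delta)$ equals $P_q\xi_k$ for a lifted run with the same input and output.

*1) Policy Learning.* The routine $\mathrm{Probe}(\epsilon,\Delta)$ runs a noise-free copy of the lifted dynamics from $0$, with the same input as the plant. For each query of Proposition 1, it steers the copy to the query point in $r$ steps and takes the measured output as the answer. Finally, it steers the copy to $c$.

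**Lemma 1 (Probing).** *For each $\epsilon\in(0,1)$ there exist $N_\epsilon$ and $\Gamma$ such that, for every $\Delta>0$ with $\Delta\ge\eta$, a suitable choice of $R$ gives the following on every lifted run from level $\Delta$. The routine ends within $N_\epsilon$ steps, keeps $\|\xi_k\|,\|u_k\|\le\Gamma\Delta$, and returns an $\epsilon$-abstraction of $h$ with*

$$\Delta\le\epsilon s,\qquad\|c\|+s\le\Gamma\Delta,\qquad\|\xi_{\rm final}-c\|\le\epsilon s.$$

*Proof.* Take $N_\epsilon=r(N+1)$ and $\beta_0=\sum_{i=0}^{N_\epsilon}\|A\|^i$. Whatever the inputs, the run stays within $\beta_0\Delta$ of the copy. Each answer thus has error at most $(\sqrt r\Lambda\beta_0+1)\Delta$. Choose

$$R=\Delta\max\{(\sqrt r\Lambda\beta_0+1)/\alpha,\ \beta_0/(\epsilon\sigma)\}.$$

Then Proposition 1 applies, and $\Delta\le\beta_0\Delta\le\epsilon\sigma R\le\epsilon s$. Steering between points of $\mathcal B(0,R)$ uses inputs and intermediate states of size $O(R)$, which gives $\Gamma$. ∎

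*2) Mode Observer.* Take $S=\mathcal Q$. Choose $\epsilon_m\in(0,1)$ smaller than half the distance between any two disjoint sets $\mathcal M_q$. Run $\mathrm{Probe}(\epsilon_m,\delta+\eta)$ and retain

$$\hat{\mathcal Q}=\{q:\operatorname{dist}(\hat M,\mathcal M_q)\le\epsilon_m\}.\tag{5}$$

**Proposition 2 (Mode Elimination).** *The set $\hat{\mathcal Q}$ contains $q^*$, and any two of its modes mask each other.*

*Proof.* The matrix $\hat M$ is within $\epsilon_m$ of $J_{\mathcal B(c,s)}(h)\in\mathcal M_{q^*}$. The sets $\mathcal M_q$ of two retained modes are at distance at most $2\epsilon_m$, so they intersect. Now use (4). ∎

After this step, $\|x_k\|\le\Delta_0\triangleq\gamma_0(\delta+\eta)$ for a known constant $\gamma_0\ge1$. From now on, the lifted system is the one built from $S=\hat{\mathcal Q}$.

*3) State Observer and Input.* After probing, the routine $\mathrm{Hold}$ reads the output every $T\ge r$ steps. Let $F=A^T$. Let $c+z_i$ and $y^{(i)}$ be the state and output at the $i$-th sample, where $i=0$ marks the end of probing.

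Set $\theta_0=0$. After reading $y^{(i)}$, select a reference $\theta_{i+1}\in\mathcal B(0,s/2)$. Using a fixed right inverse of the reachability matrix, apply $T$ inputs whose total contribution to the next sampled state is

$$c+\theta_{i+1}-F(c+\theta_i)-G\big(y^{(i)}-b-\hat M\theta_i\big).\tag{6}$$

Thus $c+\theta_i$ is both the target and the state estimate. The period $T$ and the gain $G$ are given in Lemma 2.

*4) Global Fusion Observer.* At every time, Lemma 1 or Lemma 3 below provides a cube containing $\xi_k$. The framers are the corners of the interval hull of its images under $P_q$, $q\in S$. Framers for the injected signal follow from $H_qd_k=y_k-C_qx_k-v_k$.

For convergence we also use a set-membership test. Let $Z_i$ be the set of states, at sample $i$, of all lifted runs from level $\Delta$ that reproduce the inputs and outputs since the latest call of Probe began. Algorithm 1 summarizes the design. Its constants $\epsilon$ and $\eta_0$ are fixed in the proofs.

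> **Algorithm 1: Active Mode, State and Policy Estimation**
>
> 1. With $S=\mathcal Q$, run $\mathrm{Probe}(\epsilon_m,\delta+\eta)$ and compute (5).
> 2. Set $S=\hat{\mathcal Q}$ and $\Delta=\Delta_0$.
> 3. *(Randomized version only.)* While $\eta\le\eta_0\Delta$:
>    - Run $\mathrm{Probe}(\epsilon,\Delta)$.
>    - Run Hold, with independent references uniform on $\mathcal B(0,s/2)$, until $\operatorname{diam}Z_i\le\Delta/(4\|F\|+4)$.
>    - Let $\hat\xi$ be the center of the interval hull of $Z_i$. Apply $T$ inputs with total contribution $-F\hat\xi$, and halve $\Delta$.
> 4. Run $\mathrm{Probe}(\epsilon,\Delta)$, and then Hold with $\theta_i\equiv0$ forever.

### B. Properties of the Observer

Let $\mathcal E$ be the real spectral subspace of $F$ for the eigenvalues of modulus at least $1$.

**Lemma 2 (Uniform Detectability).** *Suppose that (C1) holds and that the modes in $S$ pairwise mask each other. There exist $T\ge r$, $\epsilon_0\in(0,1)$ and $\kappa_0\ge1$ such that:*

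*i) $\ker(F-I)=\ker(A-I)$;*

*ii) $\|\chi\|\le\kappa_0\max_{0\le j<r}\|MF^j\chi\|$ for all $M\in\mathcal M$ and $\chi\in\mathcal E$;*

*iii) every $\hat M$ within $\epsilon_0$ of $\mathcal M$ has a gain $G$ with $\|G\|\le\kappa_0$ and $\sum_{j\ge0}\|(F-G\hat M)^j\|\le\kappa_0$.*

*Proof.* Suppose $A\xi=\lambda\xi$, $|\lambda|\ge1$ and $M\xi=0$ for some $M\in\mathcal M_q$. Since $A_qP_q\xi=\lambda P_q\xi$, (C1) gives $P_q\xi=0$. For any $q'\in S$, a matrix in $\mathcal M_q\cap\mathcal M_{q'}$ then annihilates $\xi$, so $P_{q'}\xi=0$ by the same argument. Hence $\xi=0$, and $(A,M)$ is detectable.

Choose a prime $T\ge r$ such that $\lambda\mapsto\lambda^T$ is injective on $\operatorname{spec}A\cup\{1\}$. Only finitely many primes fail, because failure makes a ratio of two of these numbers a root of unity of order $T$. For $\lambda'\ne0$,

$$\ker(F-\lambda'I)=\textstyle\bigoplus_{\lambda^T=\lambda'}\ker(A-\lambda I),$$

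and at most one summand is nonzero. This proves i) and shows that every $(F,M)$, $M\in\mathcal M$, is detectable. Then ii) follows by compactness.

For iii), each $M\in\mathcal M$ has a gain $G$ and an integer $j$ with $\|(F-GM)^j\|<1/2$. This inequality persists on a bounded open neighborhood of $M$. Finitely many such neighborhoods cover $\mathcal M$, and hence also an $\epsilon_0$-neighborhood of it. ∎

Put $\kappa_1=\sum_{j<T}\|A\|^j$ and $\kappa=\kappa_0(1+2\kappa_0+\kappa_1)$. Neither depends on $\epsilon$.

**Lemma 3 (Correctness).** *Under the hypotheses of Lemma 2, let $\epsilon\le\min(\epsilon_0,1/(2\kappa))$ and $\Delta\ge\eta$. Apply $\mathrm{Probe}(\epsilon,\Delta)$ and then Hold, with any references. Every lifted run from level $\Delta$ satisfies $\|z_i-\theta_i\|\le\kappa\epsilon s$ for all $i$, and its states and inputs are $O(\Gamma\Delta)$. Moreover,*

$$z_{i+1}=\theta_{i+1}+\psi_i+\omega^{(i)},\qquad\|\psi_i\|\le\kappa\epsilon s,\quad\|\omega^{(i)}\|\le\kappa_1\eta,\tag{7}$$

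*where $\psi_i$ is determined before $\theta_{i+1}$ is selected.*

*Proof.* Let $\omega^{(i)}$ be the process noise accumulated over one period. Put $\tilde z_i=z_i-\theta_i$ and $\varrho_i=y^{(i)}-b-\hat Mz_i$. By (6),

$$\tilde z_{i+1}=\psi_i+\omega^{(i)},\qquad\psi_i\triangleq(F-G\hat M)\tilde z_i-G\varrho_i .$$

Lemma 1 gives $\|\tilde z_0\|\le\epsilon s$ and $\eta\le\epsilon s$. Suppose $\|\tilde z_j\|\le\kappa\epsilon s$ for all $j\le i$. Then $\|z_j\|\le s$, so the abstraction gives $\|\varrho_j\|\le2\epsilon s$. Solving the recursion and using Lemma 2 iii) bounds both $\|\psi_i\|$ and $\|\tilde z_{i+1}\|$ by $\kappa\epsilon s$. This closes the induction.

Finally, (6) is $O(\|c\|+s)$, which bounds the inputs and the states between samples. ∎

**Theorem 1 (Stability).** *Under Assumptions 1–3, the following are equivalent.*

*a) Condition (C1) holds.*

*b) There is a $\gamma$ such that, for all $\delta>0$ and $\eta\ge0$, some deterministic correct design satisfies, in every scenario,*

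$$\|u_k\|,\ \|\underline x_k\|,\ \|\overline x_k\|\le\gamma(\delta+\eta)\qquad\forall k.\tag{8}$$

*c) For some $\delta,\eta>0$ there is a stable correct design, possibly randomized.*

*Proof.* For a)⇒b), run Algorithm 1 without Step 3, with $\epsilon=\min(\epsilon_0,1/(2\kappa))$. Proposition 2 and Lemmas 1–3 give (8), after maximizing the constants over the finitely many possible sets $S$. Clearly b)⇒c).

Suppose that (C1) fails. Then $A_qe=\lambda e$ and $(C_q+H_qK)e=0$ for some $q$, $K\in\mathcal K_q$, $|\lambda|\ge1$ and $\|e\|=\eta$. Put $\phi=\lambda/|\lambda|$. Consider three scenarios in mode $q$, with $\mu(x)=Kx$, $x_0=0$, $v\equiv0$, and

$$w_k=0,\qquad w_k=\operatorname{Re}(\phi^{k+1}e),\qquad w_k=\operatorname{Im}(\phi^{k+1}e).$$

Under a common input, the last two states differ from the first by the real and imaginary parts of $\phi^k\sum_{j<k}|\lambda|^je$. These differences do not affect the output. For the same draws, all three scenarios therefore produce the same data. Correctness forces a width of at least $k\eta/2$, so c) fails. ∎

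For the componentwise Lipschitz model of [1], the tolerable constants have a closed form.

**Corollary 1 (Critical Lipschitz Constants).** *Under Assumptions 1–3, let $H_q=I$, and let the policies be all maps whose $j$-th component is $L_j^q$-Lipschitz in the Euclidean norm. For $\eta>0$, a stable correct design exists if and only if, for every $q$ and every eigenvector $e$ of $A_q$ with $|\lambda|\ge1$, some row $C_{q,j}$ of $C_q$ satisfies*

$$L_j^q<\|\Pi_eC_{q,j}^\top\|_2,$$

*where $\Pi_e$ is the orthogonal projector onto $\operatorname{span}(\operatorname{Re}e,\operatorname{Im}e)$.*

*Proof.* The least Euclidean norm of a real row $K_j$ with $(C_{q,j}+K_j)e=0$ is $\|\Pi_eC_{q,j}^\top\|_2$. The rows can be chosen independently, so the stated condition is (C1). ∎

The bound (8) does not forget $\delta$, because the policy may be far from affine at scales below $\epsilon s$. To reach those scales, we show that some finite sequence of states forces any two explanations of the data to nearly agree. The defender does not know this sequence, but random references will eventually follow it.

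Let $\mathcal G$ be the set of $\sqrt r\Lambda$-Lipschitz maps $g:\mathcal B(0,1)\to\mathbb R^{n_y}$ with $\|g(0)\|\le1$ and $J_{\mathcal B}(g)\in\mathcal M$ for every subcube $\mathcal B$. By (1) and the Arzelà–Ascoli theorem, $\mathcal G$ is compact in the uniform norm.

For $q,q'\in S$, let $\Pi$ be the orthogonal projector with kernel $\operatorname{range}[H_q\ H_{q'}]$, and put $W_{qq'}=\Pi C_qP_q$. By (4), also $W_{qq'}=\Pi C_{q'}P_{q'}$. Hence

$$\Pi\big(h'(\xi')-h(\xi)\big)=W_{qq'}(\xi'-\xi)\qquad\forall h\in\mathcal H_q,\ h'\in\mathcal H_{q'}.\tag{9}$$

Under (C1) and (C2), we also have

$$F\zeta=\zeta,\quad W_{qq'}\zeta=0\quad\Longrightarrow\quad\zeta=0.\tag{10}$$

Indeed, Lemma 2 i) and (C2) give $P_q\zeta=0$. Then Lemma 2 ii), with any $M\in\mathcal M_q$, gives $\zeta=0$.

**Lemma 4 (Revealing Sequences).** *Assume (C2) and the hypotheses of Lemma 2. There is an $a\in(0,1/8]$ such that, for every $\rho>0$, there exist $t\in\mathbb N$ and $\beta\in(0,1/4]$ with the following property. Every $g\in\mathcal G$ has points $p_{-t},\dots,p_0\in\mathcal B(0,1/4)$ such that, whenever $g'\in\mathcal G$, $W=W_{qq'}$ and vectors $\bar z_i,e_i$ satisfy*

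$$\begin{gathered}\|e_i\|\le a,\quad\|\bar z_i-p_i\|\le\beta,\quad\|We_i\|\le\beta,\quad\|g'(\bar z_i+e_i)-g(\bar z_i)\|\le\beta\quad(-t\le i\le0),\\ \|e_i-Fe_{i-1}\|\le\beta\quad(-t<i\le0),\end{gathered}\tag{11}$$

*we have $\|e_0\|\le\rho$.*

*Proof.* Fix $g$. We first construct $(p_i)_{i\le0}$ for which (11), with $t=\infty$ and $\beta=0$, implies $e_0=0$.

*Step 1: The sequence.* By Rademacher's theorem, $g$ is differentiable at an interior point $p_*$ of $\mathcal B(0,1/4)$. By (1), $Dg(p_*)\in\mathcal M$. Take a countable dense subset of $\mathcal B(0,1/4)$ containing $p_*$, and let $\pi_1,\pi_2,\dots$ list each of its points infinitely often.

By recurrence of rotations of a torus, there are integers $i_1\le-r$ and $i_{j+1}<i_j-r$ such that $\lambda^{i_j}\to1$ for every eigenvalue $\lambda$ of $F$ of modulus $1$. Set $p_i=\pi_j$ for $i_j\le i\le i_j+r$, and $p_i=0$ otherwise.

*Step 2: Eigenvalues on the unit circle.* Suppose that, for all $i\le0$,

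$$e_i=Fe_{i-1},\quad\|e_i\|\le a,\quad We_i=0,\quad g'(p_i+e_i)=g(p_i).$$

Since $e_i$ is bounded in backward time, its stable component is zero, so $e_i\in\mathcal E$. Its strictly unstable component tends to zero as $i\to-\infty$. The remaining component is $F^i\zeta$. Boundedness excludes growth along Jordan chains, so $\zeta$ is a sum of eigenvectors with eigenvalues of modulus $1$.

Hence $e_{i_j+k}\to F^k\zeta$ for $0\le k\le r$. Taking limits and using density gives $W\zeta=0$, $\|F^k\zeta\|\le a$, and

$$g'(p+F^k\zeta)=g(p)\qquad\forall p\in\mathcal B(0,1/4),\ 0\le k\le r.\tag{12}$$

Let $\Phi(e)$ be the average of $g'$ over $\mathcal B(e,1/4)$. Then $D\Phi(e)=J_{\mathcal B(e,1/4)}(g')\in\mathcal M$. By (1), $\|D\Phi(e)-D\Phi(0)\|=O(\|e\|)$, uniformly over $g'\in\mathcal G$.

By (12), $\Phi(F^{k+1}\zeta)=\Phi(F^k\zeta)$ for $k<r$. Integrate $D\Phi$ between these two points. With $\chi=(F-I)\zeta\in\mathcal E$, this gives

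$$\max_{0\le k<r}\|D\Phi(0)F^k\chi\|\le\kappa_2a\|\chi\|,$$

where $\kappa_2$ depends only on the system. Fix $a\le1/8$ with $\kappa_0\kappa_2a<1$. Lemma 2 ii) gives $\chi=0$, and (10) gives $\zeta=0$.

*Step 3: Strictly unstable eigenvalues.* We now know that $e_i\to0$ as $i\to-\infty$, and (12) shows that $g'=g$ on $\mathcal B(0,1/4)$. For all large $j$ with $\pi_j=p_*$, it follows that

$$g(p_*+F^ke_{i_j})=g(p_*),\qquad0\le k<r.$$

Differentiability gives $\max_k\|Dg(p_*)F^ke_{i_j}\|\le\|e_{i_j}\|/(2\kappa_0)$ once such a $j$ is large enough. Lemma 2 ii) then forces $e_{i_j}=0$, so $e_0=0$.

*Step 4: Uniformity.* We claim that there is an integer $j=j(g)\ge4$ such that $p_{-j},\dots,p_0$ have the required property, with $\beta=1/j$, for every map in $\mathcal G$ within $1/j$ of $g$. Otherwise, take a violation for each $j$. By compactness of $\mathcal G$, finiteness of $S$ and a diagonal argument, a subsequence converges to a solution of the equations in Step 2 with $\|e_0\|\ge\rho$. This is impossible.

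Cover $\mathcal G$ by finitely many of these neighborhoods. Let $t$ be the largest of their integers $j(g)$, and let $\beta=1/t$. Increasing $t$ and decreasing $\beta$ only strengthens (11), so the lemma follows. ∎

**Theorem 2 (Convergence).** *Under Assumptions 1–3, the following are equivalent.*

*a) Conditions (C1) and (C2) hold.*

*b) There is a $\gamma$ such that, for all $\delta>0$ and $\eta\ge0$, some randomized correct design is convergent with gain $\gamma$.*

*In that case, for a suitable $\gamma$, Algorithm 1 is such a design and also satisfies (8) for every outcome of its draws. For $\eta>0$, its framers enter and remain in $\mathcal B(0,\gamma\eta)$ after an expected time $O(1+\log(1+\delta/\eta))$.*

*Proof.* *a)⇒b).* Fix the constants in the following order. Take $a$ from Lemma 4, set $\epsilon=\min(\epsilon_0,a/(2\kappa))$, and take $\Gamma$ from Lemma 1. Apply Lemma 4 with $\rho=1/(8\Gamma(\|F\|+1))$ to obtain $t$ and $\beta$. Finally, set $\eta_0=\beta/(2\kappa_1+2\sqrt{n_y})$.

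Consider one pass through Step 3, starting from a true lifted state of norm at most $\Delta$. Any other run counted in $Z_i$ has the same data. It is therefore a run of the same routines with the same references, and Lemmas 1 and 3 apply to it with the same $(c,s,b,\hat M)$. Mark this run by primes, and put

$$g(z)=\frac{h(c+sz)-b}{s},\quad g'(z)=\frac{h'(c+sz)-b}{s},\quad\bar z_i=\frac{z_i}s,\quad e_i=\frac{z_i'-z_i}s.$$

Then $g,g'\in\mathcal G$ and $\|e_i\|\le2\kappa\epsilon\le a$. Equality of inputs and outputs, together with (9), gives

$$\|e_i-Fe_{i-1}\|\le\frac{2\kappa_1\eta}s,\qquad\|g'(\bar z_i+e_i)-g(\bar z_i)\|\le\frac{2\eta}s,\qquad\|W_{qq'}e_i\|\le\frac{2\sqrt{n_y}\,\eta}s.$$

All three bounds are at most $\beta$, since $\eta\le\eta_0\Delta\le\eta_0s$.

Suppose that $t+1$ consecutive values $\bar z_i$ are within $\beta$ of the revealing sequence of $g$. At the last of these samples, Lemma 4 puts every point of $Z_i$ within $\rho s$ of the true state. Then $\operatorname{diam}Z_i\le2\rho\Gamma\Delta=\Delta/(4\|F\|+4)$, and Hold stops. The stopping rule is measurable, since $\operatorname{diam}Z_i$ is upper semicontinuous in the data by the Arzelà–Ascoli theorem.

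The map $g$ is fixed before the references of this pass are drawn. For any $p\in\mathcal B(0,1/4)$, the cube $\mathcal B(sp-\psi_i,\beta s/2)$ lies in $\mathcal B(0,s/2)$, because $\|\psi_i\|\le s/16$. Given the past, $\theta_{i+1}$ falls in this cube with probability $\beta^r$. In that case (7) gives $\|\bar z_{i+1}-p\|\le\beta$, whatever the noise.

Each block of $t+1$ periods therefore ends the pass with conditional probability at least $\beta^{r(t+1)}$. So the expected length of a pass is $O(1)$. Its last $T$ steps keep the state and input $O(\Delta)$, and they leave a state of norm at most $\Delta/4+\kappa_1\eta\le\Delta/2$. The next pass thus starts from a valid level.

During a pass, the input and the framers are $O(\Delta)$ for every outcome of the draws, and the same holds in Step 4. This gives (8). If $\eta=0$, almost surely all passes end and $\Delta\to0$. If $\eta>0$, Step 4 begins after $O(1+\log(1+\delta/\eta))$ passes, with $\eta\le\Delta<\eta/\eta_0$. From then on the framers are $O(\eta)$.

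*b)⇒a).* The proof of Theorem 1 shows that (C1) is necessary. Suppose that (C1) holds and that (C2) fails for $q,q'$ and $e$, scaled so that $\|e\|=\delta$. Let $\tilde C=C_q+H_qK$ and $\tilde C'=C_{q'}+H_{q'}K'$ satisfy (3). There are offsets $d^0,d^1$ with $\tilde Ce+H_qd^0=H_{q'}d^1$.

Take $\eta=0$. Compare mode $q$, with policy $Kx+d^0$ and $x_0=e$, to mode $q'$, with policy $K'x+d^1$ and $x'_0=0$. Under any common input, (3) and $A_qe=e$ give

$$\tilde C(x_k-e)=\tilde C'x_k'.$$

Hence the two scenarios produce the same data. Convergence would force both $x_k\to0$ and $x_k'\to0$. This gives $\tilde Ce=0$, contradicting (C1). ∎

**Remark 1 (Actuator Attacks).** Suppose that $d_k$ also enters the state equation as $B_qUH_qd_k$, with a known mode-independent $U$. The attack in the power network of [1] has this structure. Substituting $u_k=u_k'-Uy_k$ recovers (2), with state matrix $A_q-B_qUC_q$ and a larger noise bound. Our theorems do not cover general actuator attacks, for which [11] shows that nonlinear uncertainty is harder than affine uncertainty.

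## V. Mode-Detectability

We now turn to the elimination of false modes, which requires neither (C1) nor (C2).

**Definition 5 (Active Mode-Detectability).** System (2) is *actively mode-detectable* if some correct design achieves $\hat{\mathcal Q}_k=\{q^*\}$ for all sufficiently large $k$, in every scenario.

**Theorem 3 (Exact Condition for Mode-Detectability).** *Under Assumptions 1–3, and for any $\delta>0$ and $\eta\ge0$, System (2) is actively mode-detectable if and only if (C3) holds. In that case, a deterministic design eliminates all false modes within a number of steps that is independent of $\delta$, $\eta$ and the scenario. During these steps the state and the input are $O(\delta+\eta)$.*

*Proof.* Under (C3), Proposition 2 gives $\hat{\mathcal Q}=\{q^*\}$, and Lemma 1 gives the bounds.

Conversely, let $q\ne q'$ satisfy (3). Take zero initial states, zero noise, and the policies $Kx$ and $K'x$. The two modes then have the same output under every input, so no correct design can eliminate either one. ∎

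For each pair of modes, (3) is a convex feasibility problem. It is a linear program for interval Jacobian bounds, and a second-order cone program for componentwise Lipschitz bounds.

In [1, Theorem 1], mode-detectability is derived from a destabilizing policy and stable mode-matched observers. Instability plays no role in Theorem 3. Modes that mask each other, such as two identical modes, remain indistinguishable on unbounded trajectories. So any sufficient condition, including that one, needs a hypothesis that separates the modes.

All three necessity proofs use only affine policies. This answers our opening question.

**Corollary 2 (Affine Policies Decide Feasibility).** *Under Assumptions 1–3, each of Theorem 1 b), Theorem 2 b) and active mode-detectability holds if and only if it holds when the attacker is known to use an affine policy.*

## VI. Illustrative Example

Corollary 2 concerns feasibility only. To see what nonlinearity does change, consider the single mode

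$$x_{k+1}=Ax_k+u_k+w_k,\qquad A=\begin{bmatrix}0&-5\\5&0\end{bmatrix},\qquad y_k=x_{k,1}+\mu(x_{k,2})+v_k,\tag{13}$$

where $\mu:\mathbb R\to\mathbb R$ is $L$-Lipschitz. The eigenvectors of $A$ are $(1,\pm\mathrm i)$, and no real row $[1\ K]$ annihilates them. Also, $1$ is not an eigenvalue. Thus (C1) and (C2) hold, and Theorems 1 and 2 apply for **every** finite $L$.

**Theorem 4 (The Price of Nonlinearity).** *Consider (13) with $\eta=0$ and $L\ge1$.*

*i) Against affine policies, a deterministic design reaches $x_4=0$ with $\|x_k\|\le126\,\delta$, for every $L$.*

*ii) For the known policy $\mu(\cdot)=|\cdot|$, some input sequence produces two trajectories from $\mathcal B(0,\delta)$ with equal outputs and distance $5^k\delta/2$. Hence no correct observer has bounded widths for all inputs.*

*iii) There is one policy, depending only on $\delta$, that defeats every deterministic correct design, even one that knows the policy. Namely, for some $x_0$ we have $\|x_k\|\ge\delta/5$ and $\|\overline x_k-\underline x_k\|\ge2\delta/5$ for all $k$.*

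*iv) If a design guarantees $\|x_k\|\le\gamma\delta$ for all times, scenarios and draws, then $\gamma\ge5^{\sqrt L}/150$.*

*Proof.* i) Let $\mu(x_2)=Kx_2+d^0$. Since $A^2=-25I$,

$$y_{k+2}+25y_k=[1\ K](Au_k+u_{k+1})+26d^0 .$$

Apply $u_0=u_1=0$ and $u_2=(0,\delta)$. The equations for $k=0,1$ reveal $d^0$ and $K$. Since $(A,[1\ K])$ is observable, $y_0$ and $y_1$ then reveal $x_0$. Apply $u_3=-Ax_3$. The state never exceeds $125\delta+\delta$.

ii) Let $e_k=A^k(\delta/2,\delta/2)$ and $K_k=-e_{k,1}/e_{k,2}\in\{\pm1\}$. Choose $x_0$ and the input so that $x_k=(0,K_k\|e_k\|)$. Then $x_k+e_k$ is a trajectory for the same input, and both start in $\mathcal B(0,\delta)$. On both, the policy equals $K_k$ times the second coordinate. The outputs therefore differ by $e_{k,1}+K_ke_{k,2}=0$.

iii) Let $\ell=2\delta/5$ and $\mu(x_2)=\operatorname{dist}(x_2,2\ell\mathbb Z)$. Its slope alternates between $1$ and $-1$ on intervals of length $\ell$. Call a segment *diagonal* if its direction is $(1,\pm1)$, and call its extent in $x_2$ its *height*.

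An interval of length $5\ell$ contains two full intervals of each slope, separated by a gap of length $\ell$. So every diagonal segment of height $5\ell$ contains two segments of height $\ell$, on each of which the output is constant. On at least one of them, $|x_2|\ge\ell/2$ throughout.

Start with a diagonal of $\mathcal B(0,\delta)$, which has height $5\ell$, and select such a subsegment. All its points give the same output, so a deterministic design applies the same input to all of them. Their successors form a diagonal segment of height $5\ell$, and the selection can be repeated.

This defines nested compact segments of initial states. Take $x_0$ in their intersection. At every time, $\|x_k\|\ge\ell/2$, and a whole segment of height $\ell$ is compatible with the data.

iv) Fix the draws, and let $p_k$ be the trajectory for $x_0=0$ and $\mu=0$. Put $N=\lfloor\sqrt L\rfloor-1$, so that $N(N+1)\le L$. Choose $e$ uniformly from the Euclidean disc of radius $\delta$.

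For $0\le j<k\le N$, the matrix $A^k-A^j$ is a nonzero multiple of a rotation. Hence $\chi=(A^k-A^j)e$ is uniform on a disc of some radius $R$. The event

$$|\chi_1|>L\,|p_{k,2}-p_{j,2}+\chi_2|\tag{14}$$

confines $\chi$ to a strip of width $2R/L$, so its probability is at most $4/(\pi L)$. The union of these events has probability at most $2/\pi$. The event $\|e\|_2<\delta/2$ has probability $1/4$. Since $2/\pi+1/4<1$, some $e$ with $\|e\|_2\ge\delta/2$ avoids (14) for all pairs.

For this $e$, the assignments

$$\mu\big(p_{k,2}+(A^ke)_2\big)=-(A^ke)_1,\qquad0\le k\le N,$$

extend to an $L$-Lipschitz function by linear interpolation. With this policy and $x_0=e$, induction gives $y_k=p_{k,1}$ and $x_k=p_k+A^ke$ for $k\le N$. Therefore

$$2\gamma\delta\ge\|A^Ne\|\ge5^N\delta/(2\sqrt2).$$

Since $N\ge\sqrt L-2$, the claim follows. ∎

Part iii) shows that randomization cannot be removed from Theorem 2. On this plant, a randomized design that does not know the policy converges almost surely, while a deterministic design that knows it cannot guarantee convergence.

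## VII. Conclusion

We studied hidden mode systems with reachable linear modes whose sensors are corrupted by an unknown Lipschitz policy with known convex Jacobian bounds. When the defender chooses the input freely, affine policies alone decide whether stability, almost sure convergence and mode-detectability can be achieved. Nonlinear policies can still force very large transients and make randomization necessary.

These results identify what is possible. The constants of Algorithm 1 are large, and we make no efficiency claim for its set-membership test. Exact conditions under input constraints, and for nonlinear mode dynamics, remain open.
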